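\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mU}{{\bf U}}
\newcommand{\mB}{{\bf B}}
\newcommand{\mC}{{\bf C}}
\newcommand{\mF}{{\bf F}}
\newcommand{\mH}{{\bf H}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mJ}{{\bf J}}
\newcommand{\mP}{{\bf P}}
\newcommand{\mT}{{\bf T}}
\newcommand{\be}{{\bf e}}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}

\title[Large deviations for circulant, Toeplitz and Hankel spectra]
{Large deviations for spectra of circulant, Toeplitz and Hankel matrices with Weibull-tailed or Gaussian entries}
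\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Consider i.i.d.\ standardized entries with tails $\exp(-(b+o(1))t^\alpha)$, $0<\alpha<2$. We prove that the spectral measures of $n\times n$ random circulant matrices satisfy the large deviation principle with speed $n^{\alpha/2}$ along a sequence of dimensions if and only if each integer eventually divides, or eventually fails to divide, the dimension. The rate function is a minimal $\ell^\alpha$ cost of Fourier coefficients on compact abelian groups, and it determines the set of eventual divisors. The same holds for the periodogram and for the full family of cosine sums, a case left open by Bercu and Bryc.

For symmetric Toeplitz and for Hankel matrices we prove the large deviation principle along all integers. The speed is $n^{\alpha/2}$ for the above entries and $n$ for Gaussian entries. We also give a variational formula for the exponential decay rate of the probability that a Gaussian Toeplitz matrix is positive definite.
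\end{abstract}
\maketitle

\section{Results}
The Fourier coefficients of a long i.i.d.\ sequence have a nearly normal empirical distribution \cite{FL}, and therefore so do the eigenvalues of a random circulant matrix \cite{BM,Meckes}. Bercu and Bryc \cite{BB} studied how unlikely the other shapes are. They considered
\begin{equation}\label{mu}
\mu_n=\frac1{r_n}\sum_{k=1}^{r_n}\delta_{S_{n,k}},\qquad
S_{n,k}=\sqrt{\frac2n}\sum_{j=1}^nX_j\cos\frac{2\pi jk}{n}.
\end{equation}
For standardized variables with an exponential moment and for $\log n\ll r_n\ll n^{1/4}$, they showed that $\mu_n$ obeys the large deviation principle (LDP) of Sanov's theorem, as if the $S_{n,k}$ were independent and normal. They singled out $r_n=\lfloor(n-1)/2\rfloor$, the case of circulant spectra, as the main one that their method does not reach.

We settle this case for tails of Weibull type. The speed and the rate function both change, and the rate function depends on the divisors of $n$. The method also gives LDPs for the Toeplitz and Hankel matrices of \cite{BDJ,HM}. For Wigner matrices, the corresponding theorems are due to Ben Arous and Guionnet \cite{BG} for Gaussian entries and to Bordenave and Caputo \cite{BC} for Weibull tails. Later work on the matrices studied here deals with fluctuations and extreme values, see e.g.\ \cite{AS,Manrique,SV}. We know of no earlier LDP for their spectral measures, apart from Sanov's theorem for Gaussian circulants.

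Throughout, $X_0,X_1,\dots$ are real and i.i.d., with $E(X_0)=0$ and $E(X_0^2)=1$. Our tail assumption is that for some $0<\alpha<2$,
\begin{equation}\label{tail}
\lim_{t\to\infty}t^{-\alpha}\log\Pr(\pm X_0>t)=-b_\pm,\qquad 0<b_+<\infty,\quad b_+\le b_-\le\infty .
\end{equation}
The ordering of $b_+$ and $b_-$ is only a choice of sign. Exponential, gamma, Laplace and logistic laws satisfy \eqref{tail} with $\alpha=1$. Put $w(t)=b_+t^\alpha$ for $t\ge0$, $w(t)=b_-|t|^\alpha$ for $t<0$, and $e(t)=e^{2\pi it}$. Spaces of probability measures carry the weak topology. A rate function is \emph{good} if its level sets are compact; see \cite{DZ} for the general theory.

An infinite set $\cN$ of positive integers has \emph{type} $D$ if each $q\in D$ divides all but finitely many $n\in\cN$, and each positive integer $q\notin D$ divides only finitely many. For example, the primes have type $\{1\}$, and the factorials have type $\{1,2,3,\dots\}$. Every infinite set has a subset with a type, and there is a continuum of types.

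A \emph{$D$-group} is a countable abelian group $\Gamma$ whose finite subgroups are cyclic, with orders in $D$. Let $g$ be a random character of $\Gamma$, distributed according to the Haar measure of the compact dual group. For a real $c\in\ell^2(\Gamma)$ put
\[
\hat c(g)=\sum_{x\in\Gamma}c(x)g(x),\qquad W(c)=\sum_{x\in\Gamma}w(c(x)).
\]
With $G$ standard normal and independent of $g$, define
\begin{equation}\label{ID}
I_D(\nu)=\inf\big\{W(c):\ \Gamma\text{ is a $D$-group},\ G+\sqrt2\Re\hat c(g)\text{ has law }\nu\big\},
\end{equation}
where $\inf\emptyset=\infty$.

\begin{theorem}\label{T1}
Assume \eqref{tail}, and let $r_n=\lfloor(n-1)/2\rfloor$.
\begin{enumerate}
\item If $\cN$ has type $D$, then $(\mu_n)_{n\in\cN}$ satisfies the LDP with speed $n^{\alpha/2}$ and the good rate function $I_D$. The infimum in \eqref{ID} is attained when it is finite.
\item Different types give different rate functions.
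\item If $(\mu_n)_{n\in\cN}$ satisfies an LDP, with any speed and with a good rate function that is finite at more than one point, then $\cN$ has a type. In particular, no such LDP holds along all integers.
\end{enumerate}
\end{theorem}

The divisors can be read off from the rates of two-component normal mixtures.

\begin{proposition}\label{P2}
Let $\nu=(1-p)N(0,1)+pN(\sqrt2 s,1)$, where $s>0$ and $0<p<1$.
\begin{enumerate}
\item If $1\le\alpha<2$, then $I_D(\nu)\ge b_+s^\alpha p^{\alpha-1}$, with equality if and only if $1/p\in D$.
\item If $0<\alpha\le1$, then $I_D(\nu)=\infty$ unless $qp$ is an integer for some $q\in D$. If $1/p\in D$, then $I_D(\nu)<\infty$.
\end{enumerate}
\end{proposition}

For Laplace entries, for instance, the rate of $\frac12N(0,1)+\frac12N(1,1)$ is $1$ in even dimensions and infinite in odd dimensions.

Theorem \ref{T1} follows from an LDP that also records how neighboring Fourier coefficients are related. We state it for two models. Let $\ZZ_n=\ZZ/n\ZZ$, and define $a\in\RR^{\ZZ_n}$ by
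\[
\text{(C)}\quad a_j=X_j,\qquad\text{or}\qquad\text{(S)}\quad a_j=X_{\min(j,n-j)},\qquad 0\le j<n .
\]
The circulant matrix $n^{-1/2}[a_{i-j}]$, which is symmetric in model (S), has the eigenvalues
\[
\la_k=n^{-1/2}\sum_{j}a_je(jk/n),\qquad k\in\ZZ_n .
\]
Let $\cS$ be the Polish space of laws of stationary complex sequences $(Z_m)_{m\in\ZZ}$. For $z\in\CC^{\ZZ_n}$, let $R(z)\in\cS$ be the law of $(z_{k+m})_{m\in\ZZ}$ when $k$ is uniform on $\ZZ_n$. Let $(G_m)$ be i.i.d.\ standard normal variables independent of $g$. They are complex, with $E|G_m|^2=1$, in model (C), and real in model (S).

A \emph{marking} of $\Gamma$ is a homomorphism $\theta:\Gamma\to\RR/\ZZ$ that is injective on the torsion subgroup. Denote by $\Phi(\Gamma,\theta,c)\in\cS$ the law of
\[
\Big(G_m+\sum_{x\in\Gamma}c(x)g(x)e(m\theta(x))\Big)_{m\in\ZZ},
\]
and let
\[
J_D(Q)=\inf\{W(c):\ (\Gamma,\theta)\text{ is a marked $D$-group},\ \Phi(\Gamma,\theta,c)=Q\}.
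\]
In model (S) we always require $c(-x)=c(x)$, and the sum $W(c)$ has only one term for each set $\{x,-x\}$.

\begin{theorem}\label{T3}
Assume \eqref{tail}, and let $\cN$ have type $D$. In either model, $R(\la)$ satisfies the LDP in $\cS$ along $\cN$, with speed $n^{\alpha/2}$ and the good rate function $J_D$. The infimum defining $J_D$ is attained when it is finite.
\end{theorem}

We also find the exact range of $r_n$ in which Sanov's theorem remains valid.

\begin{proposition}\label{P4}
Assume \eqref{tail}, put $\beta=\min(\alpha,1)$, and let $r_n\to\infty$, $2r_n<n$. Then $\mu_n$ satisfies the LDP with speed $r_n$, and with the relative entropy with respect to $N(0,1)$ as the rate function, if and only if $r_n=o(n^{\beta/2})$. For sufficiency, \eqref{tail} can be replaced by $E\exp(\delta|X_0|^\beta)<\infty$ for some $\delta>0$.
\end{proposition}

Thus for i.i.d.\ variables with an exponential moment, the exponent $1/4$ of \cite{BB} can be replaced by $1/2$, and this is optimal. We do not identify a rate function for $r_n$ between this threshold and the full range. Nor do we treat the full range for non-Gaussian laws whose tails are Gaussian or lighter.

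The principle that a few entries of order $\sqrt n$ cause the deviation is taken from \cite{BC}; see also \cite{Augeri}. For Wigner matrices these entries form a weighted graph. Here their effect is governed by the additive relations among their positions, and the relations available in $\ZZ_n$ depend on $n$. The main proofs are in Section \ref{Proofs}, after two groups of applications.

\subsection{Application to periodograms and circulant matrices}
In model (C), the periodogram ordinates are $|\la_k|^2$, $1\le k<n/2$. The reverse circulant matrix $n^{-1/2}[a_{i+j}]$ has the eigenvalues $\pm|\la_k|$, $1\le k<n/2$, and at most two others, see \cite{BM}.

\begin{corollary}\label{C5}
Assume \eqref{tail}. Along a set of type $D$, each of the following satisfies the LDP with speed $n^{\alpha/2}$ and a good rate function:
\begin{enumerate}
\item the spectral measure of the circulant matrix, in either model;
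\item the empirical measure of the periodogram;
\item the spectral measure of the reverse circulant matrix.
\end{enumerate}
The rate of $\nu$ is the infimum of $W(c)$, over $D$-groups, subject to $\nu$ being the law of $G_0+\hat c(g)$, of $|G_0+\hat c(g)|^2$, or of $\pm|G_0+\hat c(g)|$ with an independent fair sign, respectively. In model (C), each of these three measures satisfies an LDP with this speed along $\cN$ only if $\cN$ has a type.
\end{corollary}

\begin{proof}
Up to $O(1/n)$ in total variation, each measure is a continuous function of $R(\la)$. So the LDPs follow from Theorem \ref{T3} by contraction.

A set without a type contains two subsets of different types. Since rate functions are unique, it remains to show that each rate function determines $D$. It suffices to do so in case (2), which is a contraction of the other two.

The law of $|G_0+\hat c(g)|$ determines the law of $|\hat c(g)|$: multiply by an independent uniform phase and divide the characteristic functions. Consider the $\nu$ for which $|\hat c|$ is the indicator of a set $A$ of measure $1/q$. Then $|c|\le1/q$ and $\sum c^2=1/q$, so $W(c)\ge b_+q^{1-\alpha}$. Equality requires $|c(x)|=1/q$ for exactly $q$ elements $x$. These are the $x$ for which $\hat c(g)\overline{g(x)}$ is a.e.\ constant on $A$, so they form a coset of a subgroup, and $q\in D$. Conversely, if $q\in D$, equality is achieved by $\Gamma=\ZZ_q$, $c\equiv1/q$. As the infimum is attained, the rate of $\nu$ equals $b_+q^{1-\alpha}$ exactly when $q\in D$.
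\end{proof}

\subsection{Application to Toeplitz and Hankel matrices}
Let
\[
\mT_n=n^{-1/2}[X_{|i-j|}]_{i,j=1}^n,\qquad \mH_n=n^{-1/2}[X_{i+j-1}]_{i,j=1}^n .
\]
Their eigenvalues are not weighted sums. However, both matrices are corners of circulants, up to the order of the columns. As in Sen and Vir\'ag \cite{SV}, this leads to the orthogonal projection $\Pi$ on $\ell^2(\ZZ)$ with entries $\Pi_{k,l}=\int_0^{1/2}e((k-l)t)\,dt$. For a bounded sequence $Z$, acting by multiplication, put
\begin{equation}\label{A}
A_T(Z)=\sqrt2\,\Pi Z\Pi,\qquad A_H(Z)=\sqrt2\,\big(\Pi Z(\mI-\Pi)+(\mI-\Pi)\bar Z\Pi\big).
\end{equation}
In the Toeplitz case $Z$ is always real.

Let $\tau_L$ be the nearest point map of $\CC$ onto $\{|z|\le L\}$. If $Z$ has law $Q\in\cS$, let $\sigma_T^L(Q)$ be the expected spectral measure of $A_T(\tau_LZ)$ at the basis vector $\be_0$, and define $\sigma^L_H(Q)$ likewise. Lemma \ref{L5} shows that the limits
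\[
\Psi_T(Q)=\lim_{L\to\infty}2\sigma^L_T(Q)-\delta_0,\qquad \Psi_H(Q)=\lim_{L\to\infty}\sigma^L_H(Q)
\]
exist and are probability measures.

We associate model (S) with $\mT_n$ and model (C) with $\mH_n$. Let $h(Q)$ be the specific relative entropy of $Q$ with respect to the law of $(G_m)$, and let $m(\nu)$ be the mean of $\nu$.

\begin{theorem}\label{T6}
\begin{enumerate}
\item Under \eqref{tail}, the spectral measures of $\mT_n$ and of $\mH_n$ satisfy the LDP along all integers, with speed $n^{\alpha/2}$ and the good rate function
\[
\nu\mapsto2^{\alpha/2}\inf\{J_{\{1\}}(Q):\Psi(Q)=\nu\},
\]
where $\Psi=\Psi_T$ and $\Psi=\Psi_H$, respectively.
\item If the $X_j$ are standard normal, these spectral measures satisfy the LDP with speed $n$ and the good convex rate functions
\begin{align*}
I_T(\nu)&=\inf\{h(Q):\Psi_T(Q)=\nu\}+m(\nu)^2/4,\\
I_H(\nu)&=\inf\{h(Q):\Psi_H(Q)=\nu\}.
\end{align*}
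Here $I_T(\nu)=\infty$ if $\nu$ has no mean.
\end{enumerate}
\end{theorem}

Each of these rate functions has a single zero, which must be the limit law of \cite{BDJ,HM}. The next result does not follow from the LDP alone, because the set of measures involved has empty interior.

\begin{proposition}\label{P7}
Let the $X_j$ be standard normal, and let $\Lambda\ne\RR$ be a closed interval with nonempty interior. Then
\[
\lim_{n\to\infty}\frac1n\log\Pr(\text{all eigenvalues of $\mT_n$ lie in $\Lambda$})=-\min_{\nu(\Lambda)=1}I_T(\nu)\in(-\infty,0).
\]
\end{proposition}

The case $\Lambda=[0,\infty)$ gives the decay rate of the probability that $\mT_n$ is positive definite.

\section{Proofs}\label{Proofs}
\subsection{Proof of Theorem \ref{T3}}
We treat the two models together. We mark $\ZZ_n$ by $\theta(j)=j/n$. For $c\in\RR^{\ZZ_n}$ we write $\hat c_k=\sum_jc_je(jk/n)$ and $\Phi_n(c)=\Phi(\ZZ_n,\theta,c)$. Thus $\la=\hat a/\sqrt n$, and $\Phi_n(c)$ is the convolution of $R(\hat c)$ with the law of $(G_m)$.

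Metrize $\cS$ by $d(Q,Q')=\sum_{l\ge1}2^{-l}|\int f_l\,d(Q-Q')|$, where $(f_l)$ is a convergence determining family of smooth, compactly supported functions of finitely many coordinates. Scale $f_l$ so that $|f_l|\le1$ and $|f_l(z)-f_l(z')|$ is at most the average of $|z_m-z_m'|$ over these coordinates. By Parseval's identity,
\begin{equation}\label{Lip}
d\big(R(\hat c),R(\hat c')\big)\le\|c-c'\|_2,\qquad d\big(\Phi(\Gamma,\theta,c),\Phi(\Gamma,\theta,c')\big)\le\|c-c'\|_2 .
\end{equation}

The first two lemmas show that only the entries of order $\sqrt n$ matter.

\begin{lemma}\label{L1}
Let $Y_0,Y_1,\dots$ be bounded, standardized and i.i.d., and let $y$ be built from them as $a$ is built from the $X_j$. For every $\eps>0$ there is $\kappa>0$ such that, for all large $n$ and all nonrandom $c$,
\[
\Pr\big(d(R(\hat y/\sqrt n+\hat c),\Phi_n(c))>\eps\big)\le e^{-\kappa n}.
\]
\end{lemma}

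\begin{proof}
It suffices to consider one function $f=f_l$, depending on the coordinates $|m|\le M$. Put $F(Y)=\int f\,dR(\hat y/\sqrt n+\hat c)$.

The vector $(\hat y_{k+m}/\sqrt n)_{|m|\le M}$ is a sum of independent centered terms of size $O(n^{-1/2})$. By orthogonality of characters, for all but $O(M)$ values of $k$ its covariance, as a real vector, is within $O(1/n)$ of that of $(G_m)_{|m|\le M}$. All translates of $f$ have the same bounds on their derivatives. Hence Lindeberg's replacement argument gives $EF=\int f\,d\Phi_n(c)+O(n^{-1/2})$, uniformly in $c$.

By Parseval's identity, $|\nabla F|\le C/\sqrt n$ and $\|\nabla^2F\|\le C/n$, with $C$ independent of $c$. So $F$ is the difference of the convex functions $F+C|Y|^2/n$ and $C|Y|^2/n$. Both are $O(n^{-1/2})$-Lipschitz on the cube in which $Y$ lies. Talagrand's inequality for convex Lipschitz functions of bounded independent variables \cite{Tal} gives $\Pr(|F-EF|>\eps)\le e^{-\kappa n}$ for large $n$.
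\end{proof}

\begin{lemma}\label{L2}
For $\eta>0$ let $c^\eta_j=n^{-1/2}a_j1_{\{|a_j|>\eta\sqrt n\}}$. For all $\eps,t>0$,
\begin{gather}
\lim_{\eta\to0}\limsup_{n\to\infty}n^{-\alpha/2}\log\Pr\big(d(R(\la),\Phi_n(c^\eta))>\eps\big)=-\infty,\label{equiv}\\
\limsup_{n\to\infty}n^{-\alpha/2}\log\Pr\big(W(c^\eta)>t\big)\le-t.\label{cost}
\end{gather}
\end{lemma}

\begin{proof}
Fix a large $K$. Let $Y_j'=X_j$ if $|X_j|\le K$. Otherwise let $Y'_j$ be a fresh sample from the law of $X_0$ conditioned on $|X_0|\le K$. Let $Y_j$ be $Y_j'$ standardized. The sequence $(Y_j)$ is independent of $(X_j1_{\{|X_j|>K\}})$, and
\begin{equation}\label{split}
X_j=Y_j+X_j1_{\{|X_j|>K\}}+\xi_j,
\end{equation}
where the $\xi_j$ are bounded and i.i.d., with $E\xi_0^2\to0$ as $K\to\infty$. For $K$ large, Hoeffding's inequality shows that $\sum_{j<n}\xi_j^2\le\eps^2n$ outside an event of probability $e^{-\kappa n}$. Apply Lemma \ref{L1} conditionally on the vector $c'_j=n^{-1/2}a_j1_{\{|a_j|>K\}}$, and use \eqref{Lip}. For large $n$ we get
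\[
\Pr\big(d(R(\la),\Phi_n(c'))>3\eps\big)\le e^{-\kappa'n}.
\]

To pass from $c'$ to $c^\eta$, put $V_j=X_j^21_{\{K<|X_j|\le\eta\sqrt n\}}$ and $s=\frac14b_+(\eta\sqrt n)^{\alpha-2}$. Then $sV_j\le\frac14b_+|X_j|^\alpha$. If $K$ is large enough, depending only on $\eps$, then
\[
Ee^{sV_0}\le1+sE\big(X_0^2e^{b_+|X_0|^\alpha/4};|X_0|>K\big)\le1+s\eps^2/2 .
\]
Hence
\[
\Pr\Big(\sum_{j<n}V_j>\eps^2n\Big)\le\exp\big(-b_+\eps^2\eta^{\alpha-2}n^{\alpha/2}/8\big).
\]
Since $\|c'-c^\eta\|_2^2\le\frac2n\sum_{j<n}V_j$ and $\alpha<2$, this proves \eqref{equiv}.

Next, $n^{\alpha/2}W(c^\eta)\le\sum_{j<n}w(X_j)1_{\{|X_j|>\eta\sqrt n\}}$. If $b_-<\infty$, then $Ee^{uw(X_0)}<\infty$ for every $u<1$, and therefore
\[
E\exp\big(uw(X_0)1_{\{|X_0|>\eta\sqrt n\}}\big)=1+o(1/n).
\]
Markov's inequality, followed by $u\uparrow1$, gives \eqref{cost}. If $b_-=\infty$, the event $\min_{j<n}X_j<-\eta\sqrt n$ is negligible at speed $n^{\alpha/2}$, and we apply the same argument to the positive parts.
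\end{proof}

The next two lemmas identify the limit points of $\Phi_n(c)$. The first uses the standard compactness of the space of groups with a listed set of generators.

\begin{lemma}\label{L3}
Let $(\Gamma_n,\theta_n)$ be marked groups such that, for each $q\notin D$, only finitely many $\Gamma_n$ have an element of order $q$. Suppose that $W(c_n)\le t+o(1)$. Then a subsequence of $\Phi(\Gamma_n,\theta_n,c_n)$ converges to $\Phi(\Gamma,\theta,c)$, where $(\Gamma,\theta)$ is a marked $D$-group and $W(c)\le t$.
\end{lemma}

\begin{proof}
List the support of $c_n$ as $x_{n,1},x_{n,2},\dots$ so that the values $c_{n,i}=c_n(x_{n,i})$ decrease in modulus. If the support is finite, continue with $x_{n,i}=0$ and $c_{n,i}=0$. Then $|c_{n,i}|\le Ci^{-1/\alpha}$, and since $\alpha<2$,
\begin{equation}\label{tails}
\lim_{M\to\infty}\sup_n\sum_{i>M}c_{n,i}^2=0 .
\end{equation}
Let $\mathbb F$ be the free abelian group with basis $v_1,v_2,\dots$, and let $\phi_n:\mathbb F\to\Gamma_n$ send $v_i$ to $x_{n,i}$. Pass to a subsequence along which $c_{n,i}\to c_i$ for each $i$, and both $\theta_n(\phi_n(v))$ and $1_{\{\phi_n(v)=0\}}$ converge for each $v\in\mathbb F$. Let $\Gamma$ be the quotient of $\mathbb F$ by the subgroup of those $v$ for which $\phi_n(v)=0$ eventually. The limit of $\theta_n\circ\phi_n$ defines a homomorphism $\theta$ on $\Gamma$.

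Suppose that the class of $v$ has finite order $q$. Then $\phi_n(v)$ has order exactly $q$ for large $n$, so $q\in D$. Moreover $\theta_n(\phi_n(v))$ lies in the finite set of points of order $q$ in $\RR/\ZZ$, and hence so does its limit. Thus $\theta$ is a marking. Finite subgroups of $\Gamma$ embed in $\RR/\ZZ$, so they are cyclic, and $\Gamma$ is a $D$-group.

Let $x_i$ be the class of $v_i$. The $x_i$ with $c_i\ne0$ are distinct. Set $c(x_i)=c_i$ for these $i$, and $c=0$ elsewhere. In model (S), if $c_i\ne0$ then $-x_{n,i}=x_{n,i'}$ with $i'$ bounded in $n$, so $c$ is even. Also, $2x_i=0$ exactly when $2x_{n,i}=0$ eventually. In both models Fatou's lemma therefore gives $W(c)\le t$.

Let $g_n$ be a Haar distributed character of $\Gamma_n$. The Fourier coefficient at $v\in\mathbb F$ of the law of $(g_n(x_{n,i}))_i$ is $Eg_n(\phi_n(v))=1_{\{\phi_n(v)=0\}}$. So $(g_n(x_{n,i}))_i$ converges in law to $(g(x_i))_i$. This proves the asserted convergence for the sums over $i\le M$. The remaining terms are controlled by \eqref{Lip} and \eqref{tails}.
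\end{proof}

\begin{lemma}\label{L4}
Let $\cN$ have type $D$, let $(\Gamma,\theta)$ be a marked $D$-group, and let $c$ have finite support. For large $n\in\cN$ there are $c_n\in\RR^{\ZZ_n}$, with the same list of nonzero values as $c$, such that $W(c_n)=W(c)$ and $\Phi_n(c_n)\to\Phi(\Gamma,\theta,c)$.
\end{lemma}

\begin{proof}
The restriction of $g$ to a subgroup is again Haar distributed. We may thus assume that $\Gamma$ is generated by the support of $c$, so that $\Gamma=\ZZ_q\oplus\ZZ^s$ with $q\in D$.

Let $n\in\cN$ be divisible by $q$. Define $\phi_n:\Gamma\to\ZZ_n$ by $\phi_n(x)=n\theta(x)$ on $\ZZ_q$, and by $\phi_n(v_i)=\lfloor n\theta(v_i)\rfloor+\omega_i$ on the basis of $\ZZ^s$. Here the $\omega_i$ are independent and uniform on $\{1,\dots,\lfloor\sqrt n\rfloor\}$. Then $\phi_n(x)/n\to\theta(x)$ for every $x$, and $\phi_n$ is injective on $\ZZ_q$. If $x$ has a coefficient $k\ne0$ at some $v_i$, then $\Pr(\phi_n(x)=0)\le|k|/\lfloor\sqrt n\rfloor$. By a diagonal argument we can therefore fix the $\omega_i$, for each $n$, so that every $x\ne0$ has $\phi_n(x)\ne0$ eventually.

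Transport $c$ to $\ZZ_n$ by $\phi_n$. The convergence follows as in the last paragraph of the previous proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Lemma \ref{L3}, applied to $D$-groups, shows that the infimum is attained and that $J_D$ is good.

Let $F$ be closed and $0<t<\inf_FJ_D$. By Lemma \ref{L3} with $\Gamma_n=\ZZ_n$, there is $\eps>0$ such that $d(\Phi_n(c),F)>\eps$ whenever $n\in\cN$ is large and $W(c)\le t$. Hence
\[
\Pr(R(\la)\in F)\le\Pr(W(c^\eta)>t)+\Pr\big(d(R(\la),\Phi_n(c^\eta))>\eps\big),
\]
and Lemma \ref{L2} gives the upper bound.

For the lower bound, let $O$ be an open set containing $\Phi(\Gamma,\theta,c)$, where $W(c)<\infty$. By \eqref{Lip} we may assume that $c$ has finite support. Take $c_n$ from Lemma \ref{L4}. Let $B_n$ be the event that $|a_j/\sqrt n-c_n(j)|<\eps$ for all $j$ in the support of $c_n$. By \eqref{tail},
\[
\Pr(B_n)\ge\exp\big(-(W(c)+o(1))n^{\alpha/2}\big).
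\]
Replace the boundedly many variables involved in $B_n$ by fresh copies. This produces a vector $a'$ that has the law of $a$ and is independent of $B_n$. Apply \eqref{split} to $a'$, with $K$ large. By the law of large numbers, with conditional probability tending to one given $B_n$,
\[
\|(a-y)/\sqrt n-c_n\|_2\le C\eps,
\]
where $C$ depends only on the size of the support of $c$. For small $\eps$, Lemma \ref{L1} and \eqref{Lip} now give $\Pr(R(\la)\in O\mid B_n)\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{T1} and Proposition \ref{P2}}

\begin{proof}[Proof of Theorem \ref{T1}(1)]
Use model (C), with $X_n$ in the role of $X_0$. Then $S_{n,k}=S_{n,n-k}=\sqrt2\Re\la_k$. So $\mu_n$ is within $O(1/n)$, in total variation, of the law of $\sqrt2\Re Z_0$ under $R(\la)$.

Every $D$-group has a marking. Indeed, its torsion subgroup is an increasing union of finite cyclic groups, so it embeds in $\RR/\ZZ$, and the embedding extends to $\Gamma$ because $\RR/\ZZ$ is divisible. The claim now follows from Theorem \ref{T3} by contraction.
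\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
If $q=1/p\in D$, the choice $\Gamma=\ZZ_q$, $c\equiv sp$ is admissible in \eqref{ID}, and it costs $b_+s^\alpha p^{\alpha-1}$.

Now let $c$ be admissible with $W(c)<\infty$. Convolution with $N(0,1)$ is injective, so $\Re\hat c=s1_A$ a.e., for a set $A$ of Haar measure $p$. The Fourier coefficients of this function are $c'(x)=(c(x)+c(-x))/2$. They satisfy $|c'|\le sp$ and $\sum c'^2=s^2p$.

If $\alpha\ge1$, convexity gives
\[
W(c)\ge b_+\sum|c'|^\alpha\ge b_+(sp)^{\alpha-2}s^2p=b_+s^\alpha p^{\alpha-1}.
\]
Equality requires $|c'(x)|=sp$ for exactly $1/p$ elements $x$. These are the $x$ for which $g(x)$ is a.e.\ constant on $A$. They form a subgroup, so $1/p\in D$. Since the infimum is attained, this proves (1).

If $\alpha\le1$, then $c\in\ell^1$ and $\hat c$ is continuous, so we may take $A$ open and closed. By compactness, $A$ is a union of cosets of an open subgroup of the dual group. The index $q$ of that subgroup is the order of its annihilator in $\Gamma$. Hence $q\in D$ and $qp$ is an integer.
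\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(2) and (3)]
Part (2) follows from Proposition \ref{P2} with $p=1/q$.

For (3), let $v_n$ be the speed and $I$ the rate function. Note that $I_D$ vanishes only at $N(0,1)$. Note also that $I_D(N(\sqrt2s,1))=b_+s^\alpha$ for all $s>0$ and all $D$, since the constraint forces $c(0)=s$.

Take any subset of $\cN$ that has a type $D$ and along which $n^{\alpha/2}/v_n\to\kappa\in[0,\infty]$, and apply (1). If $\kappa=\infty$, then $I$ is finite only at $N(0,1)$. If $\kappa=0$, then $I$ vanishes at $N(\sqrt2s,1)$ for all $s>0$, so it is not good. Hence $0<\kappa<\infty$ and $I=\kappa I_D$. The value of $I$ at $N(\sqrt2,1)$ determines $\kappa$, and then (2) shows that $I$ determines $D$. So all such subsets have the same type, which is therefore the type of $\cN$.
\end{proof}

\subsection{Proof of Proposition \ref{P4}}
Write $r=r_n$, and let $\mU$ be the $r\times n$ matrix of the weights in \eqref{mu}. Its rows are orthonormal, and each row sums to zero.

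\begin{proof}[Sufficiency]
As in \cite{BB}, we couple $X=(X_1,\dots,X_n)$ with a standard normal vector $\widetilde X$. The coordinates of $\mU\widetilde X$ are i.i.d.\ $N(0,1)$. By Sanov's theorem, it is enough to find, for given $\eps,M>0$, a coupling such that for large $n$
\begin{equation}\label{couple}
\Pr\big(|\mU X-\mU\widetilde X|>3\eps\sqrt r\big)\le e^{-Mr}.
\end{equation}

The event $\max_j|X_j|>\sqrt n$ has probability at most $Cne^{-\delta n^{\beta/2}}$, which is negligible. So we may condition each $X_j$ on $|X_j|\le\sqrt n$. We may then center the variables, as this does not change $\mU X$. If $|s|=O(r/\sqrt n)$ and $|t|\le\sqrt n$, then $|st|=o(1)|t|^\beta$. Taylor's formula thus gives, for the modified variables and each fixed $A$,
\begin{equation}\label{mgf}
\log Ee^{sX_j}=(1+o(1))s^2/2\quad\text{uniformly in }|s|\le Ar/\sqrt n .
\end{equation}

Fix a large integer $L$, and split $\{1,\dots,n\}$ into $Lr$ intervals of nearly equal length. Let the rows of $\mB$ be their normalized indicators, and put $\mP=\mB^T\mB$. For a unit vector $u$, the vector $f=\mU^Tu$ satisfies
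\[
\max_j|f_j|\le\sqrt{2r/n},\qquad \sum_j|f_{j+1}-f_j|^2\le(2\pi r/n)^2 .
\]
The discrete Poincar\'e inequality on each interval gives $|(\mI-\mP)f|\le C/L$. By \eqref{mgf}, Chernoff's bound, and a union bound over a $\frac12$-net of the vectors $u$,
\[
\Pr\big(|\mU(\mI-\mP)X|>\eps\sqrt r\big)\le5^re^{-\kappa\eps^2L^2r}
\]
for large $n$, with an absolute constant $\kappa>0$. The same holds for $\widetilde X$. Choose $L$ so that this bound is at most $e^{-2Mr}$.

The coordinates $Y_i$ of $\mB X$ are independent. By \eqref{mgf}, they converge in law to $N(0,1)$. By the G\"artner--Ellis theorem, $\log\Pr(\pm Y_i>t_n)\sim-t_n^2/2$ whenever $t_n\to\infty$ and $t_n=O(\sqrt r)$. Both statements are uniform in $i$. Couple $Y_i$ with $\widetilde Y_i=(\mB\widetilde X)_i$ by the quantile transform. It follows that for each fixed $A$,
\[
|Y_i-\widetilde Y_i|\le o(1)(1+|\widetilde Y_i|)\quad\text{whenever }|\widetilde Y_i|\le A\sqrt r .
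\]
Hence $|\mU\mP(X-\widetilde X)|\le|Y-\widetilde Y|=o(\sqrt r)$ on the event $|\widetilde Y|\le A\sqrt r$. The complement of this event has probability at most $2^{Lr/2}e^{-A^2r/4}$. Taking $A$ large proves \eqref{couple}.
\end{proof}

\begin{proof}[Necessity]
Suppose that $r\ge\delta n^{\beta/2}$ along a subsequence. Let $\ell=1$ if $\alpha\le1$, and $\ell=\lceil n/(6r)\rceil$ otherwise. For $n-\ell<j\le n$ and $k\le r$ we have $\cos(2\pi jk/n)\ge1/2$.

Fix a large $A$, and require that $X_j\ge4A\sqrt n/\ell$ for these $j$. Since $\sqrt n/\ell$ is bounded below, \eqref{tail} shows that this event has probability at least
\[
\exp(-CA^\alpha n^{\alpha/2}\ell^{1-\alpha})\ge\exp(-C'A^\alpha r),
\]
with $C'$ independent of $A$. On this event, these variables contribute at least $2A$ to each $S_{n,k}$. The contribution of the other variables has second moment at most $1$. With probability at least $1/2$, it is therefore at least $-A$ for half of the indices $k$. Thus
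\[
\Pr\big(\mu_n([A,\infty))\ge1/2\big)\ge\tfrac12\exp(-C'A^\alpha r).
\]
The relative entropy is at least $A^2/4-\log2$ on the closed set $\{\nu:\nu([A,\infty))\ge1/2\}$. Since $\alpha<2$, the upper bound of the LDP fails for large $A$.
\end{proof}

\subsection{Proof of Theorem \ref{T6} and Proposition \ref{P7}}
We first show that the spectrum of a corner of a circulant matrix is, asymptotically, a continuous function of $R(\la)$.

\begin{lemma}\label{L5}
The maps $\Psi_T$ and $\Psi_H$ are well defined, continuous and affine. Let $N=N(n)\ge2n$ with $N/n\to2$. Let $a\in\RR^{\ZZ_N}$ be nonrandom vectors, even in the Toeplitz case, such that $R(\hat a/\sqrt N)\to Q$. Then the spectral measure of $n^{-1/2}[a_{i-j}]_{i,j=1}^n$ converges to $\Psi_T(Q)$, and that of $n^{-1/2}[a_{i+j-1}]_{i,j=1}^n$ converges to $\Psi_H(Q)$.
\end{lemma}

\begin{proof}
We use two standard bounds on the L\'evy distance $d_0$ between the spectral measures of Hermitian $N\times N$ matrices \cite[Lemmas 2.2 and 2.3]{Bai}. First, $Nd_0$ is at most the rank of the difference. Second, $Nd_0^3$ is at most its squared Hilbert--Schmidt norm.

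Let $\mF=N^{-1/2}[e(jk/N)]$, and let $\mP$ project onto the coordinates $1,\dots,n$. For $z\in\CC^{\ZZ_N}$, define the matrix $A^N(z)$ by \eqref{A} with $\mF\mP\mF^*$ in place of $\Pi$. We omit the subscripts $T$ and $H$.

Let $p_M$ be the Fej\'er mean of degree $M$ of $1_{[0,1/2]}$. Then $0\le p_M\le1$ and $\delta_M=\|p_M-1_{[0,1/2]}\|_2\to0$. Define $\sigma^{L,M}(Q)$ as $\sigma^L(Q)$, but with $\Pi$ replaced by the band matrix with entries $\int_0^1p_M(t)e((k-l)t)\,dt$. These band matrices converge strongly to $\Pi$, so $\sigma^{L,M}(Q)\to\sigma^L(Q)$ as $M\to\infty$. The measure $\sigma^{L,M}(Q)$ is supported in $[-3L,3L]$, and each of its moments is the $Q$-integral of a bounded continuous function of finitely many coordinates. Hence it is continuous and affine in $Q$.

In $A^N(z)$, replace first $z$ by $\tau_Lz$, and then $\mP$ by $\mP_M=\operatorname{diag}(p_M(j/N))$. Once $N>2sM$, the $s$-th spectral moment of the resulting matrix equals the $s$-th moment of $\sigma^{L,M}(R(z))$. Apply the rank bound to the first replacement and the Hilbert--Schmidt bound to the second. If $R(z)\to Q$, we find that the spectral measure $\sigma_N$ of $A^N(z)$ satisfies
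\begin{equation}\label{approx}
\limsup_{n\to\infty}d_0\big(\sigma_N,\sigma^{L,M}(Q)\big)\le2Q(|Z_0|\ge L)+C(L\delta_M)^{2/3}.
\end{equation}
So $(\sigma_N)$ is a Cauchy sequence, and its limit is $\sigma(Q)=\lim_L\sigma^L(Q)$.

Every $Q\in\cS$ is such a limit of measures $R(z)$: concatenate independent samples of $\lfloor\sqrt N\rfloor$ consecutive coordinates. Hence $\sigma(Q)$ always exists. By \eqref{approx}, $\sigma$ is approximated uniformly on compact sets by the maps $\sigma^{L,M}$, so it is continuous and affine. In the Toeplitz case $A^N(z)$ has rank at most $N/2$, so $2\sigma_T(Q)-\delta_0$ is a probability measure.

Now take $z=\hat a/\sqrt N$ and $\mC=N^{-1/2}[a_{i-j}]$, so that $\mF\mC\mF^*=\operatorname{diag}(z)$. The Toeplitz matrix, padded with zeros, is $\sqrt{N/n}\,\mP\mC\mP$. This proves the claim for it.

The Hankel matrix $\mH$ is $\sqrt{N/n}$ times the submatrix of $\mC$ with rows $1,\dots,n$ and columns $0,-1,\dots,1-n$. These are all but $o(n)$ of the columns selected by $\mI-\mP$. Therefore the average of the spectral measures of $\mH$ and $-\mH$ converges to $\Psi_H(Q)$. It remains to show that the distance between these two measures tends to zero.

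Padded with zeros, $\mH$ is $\sqrt{N/n}\,\mP\mC\mJ\mP$, where $\mJ$ is the permutation matrix of $j\mapsto1-j$. Make the same two replacements in $\mP\mC\mJ\mP$, with errors bounded as in \eqref{approx}. The truncated $\mC$ is still a real circulant, so the new matrix is symmetric. In the Fourier basis, its $(k,l)$ entry vanishes unless $k+l$ is within $2M$ of $0$ modulo $N$. Conjugate it by the diagonal matrix that equals $1$ for $0\le k<N/2$ and $-1$ otherwise. This changes its sign, except in $O(M)$ rows. The rank bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
Let $N$ be the least prime exceeding $2n$, so that $N/n\to2$. Form $\la$ in dimension $N$, using model (S) for $\mT_n$ and model (C) for $\mH_n$.

Suppose that $R(\la)$ satisfies an LDP with a good rate function. Then it is exponentially tight, as $\cS$ is Polish. By Lemma \ref{L5}, the distance between the spectral measure and $\Psi(R(\la))$ tends to zero uniformly while $R(\la)$ stays in a compact set. So the two are exponentially equivalent, and the contraction principle applies. Part (1) now follows from Theorem \ref{T3}, since the primes have type $\{1\}$ and $N^{\alpha/2}\sim2^{\alpha/2}n^{\alpha/2}$.

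For part (2), put $r=(N-1)/2\sim n$. In the Toeplitz case, temporarily give $X_0$ variance $2$. By orthogonality of characters, $\la_1,\dots,\la_r$ are then i.i.d.\ copies of $G_0$ in both models. By the process level Sanov theorem of Donsker and Varadhan \cite{DV}, \cite[Section 6.5]{DZ}, the measure $R^+=R(\la_1,\dots,\la_r)$ satisfies the LDP with speed $r$ and the good affine rate function $h$.

Let $\check Q$ be the law of $(\bar Z_{-m})$ under $Q$. Since $\la_{-k}=\bar\la_k$, the distance between $R(\la)$ and $(R^++\check R^+)/2$ tends to zero uniformly. The antiunitary map $(v_m)\mapsto(\bar v_{-m})$ commutes with $\Pi$ and fixes $\be_0$, so $\Psi(\check Q)=\Psi(Q)$. As $\Psi$ is affine, we obtain the LDP with the good convex rate function $\inf\{h(Q):\Psi(Q)=\nu\}$. This completes the Hankel case.

The second spectral moment of $\mT_n$ is at most $\frac2n\sum_{j<n}X_j^2$. So its spectral measure $\nu_n$ is exponentially tight in the Wasserstein metric of order one, and the LDP holds in that metric too \cite[Corollary 4.2.6]{DZ}. In this metric the mean $m$ is continuous. Restoring the variance of $X_0$ multiplies the density by
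\[
\sqrt2\,e^{-X_0^2/4}=\sqrt2\exp\big(-n\,m(\nu_n)^2/4\big).
\]
By Varadhan's lemma, this adds $m(\nu)^2/4$ to the rate function.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P7}]
The set $\{\nu:\nu(\Lambda)=1\}$ is closed, so the upper bound follows from Theorem \ref{T6}. The minimum is positive because the limit law is symmetric and has unbounded support \cite{BDJ}. It is finite, as one sees by taking the $Z_m$ i.i.d.\ and uniform on a bounded subinterval of $\Lambda'=\Lambda/\sqrt2$.

For the lower bound, fix $Q$ with $h(Q)<\infty$ such that $\nu=\Psi_T(Q)$ is carried by $\Lambda$. Let $Z$ have law $Q$; then $EZ_0^2<\infty$.

\emph{Step 1: a quadratic form bound.} We claim that for each unit vector $u\in\ell^1$ in the range of $\Pi$,
\begin{equation}\label{form}
\sum_mZ_m|u_m|^2\in\Lambda'\quad\text{almost surely.}
\end{equation}
Let $A_L=A_T(\tau_LZ)$ and $\nu_L=2\sigma_T^L(Q)-\delta_0$. The second moments of the $\nu_L$ are at most $2EZ_0^2$. So integrals of continuous functions of linear growth converge as $L\to\infty$, and in particular $m(\nu)=\sqrt2\,EZ_0$.

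Let $f(t)$ be $t$ minus the nearest point of $\Lambda$, and put $B_L=\Pi f(A_L)\Pi$. By the Cauchy--Schwarz inequality and stationarity,
\[
E|\langle\be_k,B_L\be_l\rangle|\le E\langle\be_0,|B_L|\be_0\rangle=\frac12\int|f|\,d\nu_L\to0 .
\]
Hence $\langle u,B_Lu\rangle\to0$ in probability. Since $\langle u,(A_L-B_L)u\rangle\in\Lambda$, this proves \eqref{form}. The claim also holds for the reversed sequence $(Z_{-m})$, because $\Psi_T(\check Q)=\nu$.

\emph{Step 2: passage to finite matrices.} Let $\ell=\lfloor n^{2/3}\rfloor$, $r=n+\ell$ and $N=2r+1$. Use model (S) in dimension $N$, and identify an even vector $z$ on $\ZZ_N$ with $(z_0,\dots,z_r)$. Let $K_n\subset\RR^{r+1}$ be the convex set of $z$ such that
\[
\frac{\sum_{k\in\ZZ_N}z_k|V(k)|^2}{\sum_{k\in\ZZ_N}|V(k)|^2}\in\Lambda'\qquad\text{for all nonzero }V(k)=\sum_{j=1}^nv_je(jk/N).
\]
The spectrum of $\mT_n$ lies in $\Lambda$ exactly when $\la\in\sqrt{2n/N}\,K_n$. Fix an interior point $t_*$ of $\Lambda'$, and let $z_*$ be the constant vector with this value. Then $K_n\supset z_*+[-\kappa,\kappa]^{r+1}$ for some fixed $\kappa>0$.

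Take a smooth real $\psi$ supported in $[0,1]$ with $\int\psi^2=1$, and put
\[
\phi(m)=(N/\ell)^{1/2}\int\psi(Nt/\ell)e(mt)\,dt .
\]
Then $|\phi|$ is even, $\sum|\phi(m)|^2=1$, and $\sum_{|m|>\sqrt n}|\phi(m)|^2\to0$. For each $s$, the sequence $\phi(m-s)V(m)$ is summable and has its frequencies in $[0,1/2]$. So it lies in the range of $\Pi$.

Split $\{1,\dots,r\}$ into intervals of length $\ell$, the last one possibly shorter. Assign an independent copy of $Z$ to each interval, and let $Z^s$ be the copy assigned to the interval containing $s$. Put $Z^{-s}_m=Z^s_{-m}$ and $Z^0_m=t_*$, and define the even vector
\[
z_k=\sum_{|s|\le r}\ \sum_{m\equiv k\ (\mathrm{mod}\ N)}|\phi(m-s)|^2Z^s_m .
\]
For each $k$, the weights in this sum add up to $1$. Applying \eqref{form} to the sequences $\phi(m-s)V(m)$, for a countable dense set of $V$, and summing over $s$ shows that $z\in K_n$ almost surely.

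Let $Y_k=Z^k_k$ for $1\le k\le r$, and let $Y_0$ be an independent standard normal variable. If $k$ is farther than $\sqrt n$ from the ends of its interval, then $Y_k$ has weight $1-o(1)$ in $z_k$. Hence $E|Y-z|^2=o(n)$. Together with the law of large numbers over the intervals, this shows that $\Pr(Y\in B_n)\to1$ for
\[
B_n=\{y:\ |y|\le C\sqrt n,\ \operatorname{dist}(y,K_n)\le\eta_n\sqrt n\},
\]
with a suitable constant $C$ and suitable $\eta_n\to0$.

\emph{Step 3: change of measure.} With respect to the standard normal law on $\RR^{r+1}$, the law of $Y$ has relative entropy at most $rh(Q)$. With respect to the same law, $\la$ has the density
\[
\exp\Big(\frac{y_0^2}{4}-\frac1{4N}\Big(y_0+2\sum_{k=1}^ry_k\Big)^2\Big).
\]
So the relative entropy of the law of $Y$ with respect to that of $\la$ is at most
\[
rh(Q)+N(EZ_0)^2/4+o(n)=n\big(h(Q)+m(\nu)^2/4+o(1)\big).
\]
Since $\Pr(Y\in B_n)\to1$, the entropy inequality yields
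\[
\Pr(\la\in B_n)\ge\exp\big(-n(h(Q)+m(\nu)^2/4+o(1))\big).
\]

Fix $\delta>0$. By rounding coordinates toward zero, we cover the ball of radius $\eta_n\sqrt n$ by $e^{o(n)}$ translates of $[-\delta\kappa,\delta\kappa]^{r+1}$ with centers in that ball. By convexity, $B_n$ is then covered by $e^{o(n)}$ translates of $z_*+(1+\delta)(K_n-z_*)$, by vectors of norm $o(\sqrt n)$. Map each translate onto $\sqrt{2n/N}\,K_n$ by a translation and a dilation. This changes volume, and the density of $\la$ at points of norm at most $C\sqrt n$, by factors $e^{O(\delta n)}$. Therefore
\[
\Pr\big(\la\in\sqrt{2n/N}\,K_n\big)\ge e^{-O(\delta n)}\Pr(\la\in B_n).
\]
Let $\delta\to0$ and optimize over $Q$.
\end{proof}

\end{document}
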